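\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sh}{\mathsf{t}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}

\title{Convergence of Random Walks on Finitely Generated Groups to the Wiener Spiral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a finitely generated group on which the path of the simple random walk, with the rescaled word metric, converges in probability to the Wiener spiral in the Gromov--Hausdorff distance. More generally, the deterministic compact limits of diameter one that occur on infinite finitely generated groups are exactly the spaces $([0,1],|t-s|^\alpha)$ with $1/2\le\alpha\le1$. The main step is a law of large numbers with a prescribed rate. If $f$ is regularly varying of index less than one and $f(n)/\sqrt n\to\infty$, then on a suitable elementary amenable group the displacement after $n$ steps, divided by $f(n)$, tends to one in probability. For infinite elementary amenable groups the condition $f(n)/\sqrt n\to\infty$ is also necessary.
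\end{abstract}

\section{Introduction}

Let $G$ be an infinite group with a finite symmetric generating set $\Sigma$. The simple random walk on $G$ is
\[
S_0=1,\qquad S_n=X_1X_2\cdots X_n,\quad n\ge1,
\]
where the $X_i$ are independent and uniform on $\Sigma$. Write $|g|$ for the word length of $g$ and $\rho(g,h)=|g^{-1}h|$ for the word metric. We study the path
\[
\sZ_n=\{S_0,\ldots,S_n\}
\]
as a random finite metric space.

For $G=\Z^d$ with $d$ fixed, the rescaled path has a random limit, the range of a Brownian motion. Kabluchko and Marynych \cite{KM} found that the randomness disappears when $d$ grows with $n$. For a large class of walks in Euclidean spaces, the limit is then the Wiener spiral $\W_{1/2}$, where
\[
\W_\alpha=\big([0,1],|t-s|^\alpha\big).
\]
Jin \cite{Jin} obtained the same limit, up to a scale factor, for the $\ell_p$-metric with $1\le p<\infty$, when the coordinates of a step are centred, uncorrelated and, after scaling, have a fixed law with finite $2p$-th moment. The case $p=1$ is the word metric of $\Z^d$. This suggests two questions. Can one finitely generated group replace the whole sequence of spaces of growing dimension? Which deterministic limits can such a group produce?

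Convergence refers to the \emph{Gromov--Hausdorff distance}
\[
d_{GH}\big((X,\rho_X),(Y,\rho_Y)\big)=\frac12\inf_{\mathcal C}\ \sup_{(x,y),(x',y')\in\mathcal C}\big|\rho_X(x,x')-\rho_Y(y,y')\big|,
\]
where $\mathcal C$ runs over the subsets of $X\times Y$ that project onto both factors, see \cite[Chapter~7]{BBI}.

A deterministic limit is closely tied to a law of large numbers for $|S_n|$. If the speed is linear, Kingman's theorem provides one, and the limit is the segment $\W_1$. Erschler and Zheng \cite{EZ} proved laws of large numbers with sublinear rates for wreath products over $\Z^2$. For finite lamps the rate is a multiple of $n/\log n$, which again leads to $\W_1$. We know of no earlier law of large numbers for the word length on an infinite finitely generated group with a rate $O(n^\theta)$, $\theta<1$. Erschler and Ozawa \cite{EO} proved one with rate $\sqrt n$ for the Hilbert norm of a harmonic cocycle without finite-dimensional summands, but this norm only bounds the word length from below.

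More is known about the mean. Following work of Amir and Vir\'ag \cite{AV}, Brieussel and Zheng \cite{BZ} realised every $f$ such that $f(n)/\sqrt n$ and $n/f(n)$ are nondecreasing as the mean displacement of a finitely supported symmetric walk, up to a bounded factor. A bounded factor changes the Gromov--Hausdorff limit. We therefore have to compute the word length up to a factor $1+o(1)$ at all scales, and to prove that it concentrates.

\begin{theorem}[Deterministic limits]\label{thm:limits}
Let $\M$ be a compact metric space of diameter one. The following are equivalent.
\begin{itemize}
\item[(i)] For a simple random walk on some infinite finitely generated group and some $a_n>0$, the spaces $(\sZ_n,\rho/a_n)$ converge to $\M$ in probability.
\item[(ii)] $\M$ is isometric to $\W_\alpha$ for some $\alpha\in[1/2,1]$.
\end{itemize}
\end{theorem}

The groups are supplied by the next result.

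\begin{theorem}[Law of large numbers with a prescribed rate]\label{thm:main}
Let $f\colon[0,\infty)\to[0,\infty)$ be concave, with $f(0)=0$ and $f(x)/\sqrt x\to\infty$. Assume that, for some $\delta>0$ and all sufficiently large $x$,
\begin{equation}\label{eq:index}
y^{\delta}\le f(yx)/f(x)\le y^{1-\delta}\qquad\text{for all }y\ge1.
\end{equation}
Then there is a finitely generated elementary amenable group with a simple random walk such that $|S_n|/f(n)\to1$ in probability and in $L^1$, and
\begin{equation}\label{eq:unif}
\frac1{f(n)}\max_{0\le i\le j\le n}\big|\rho(S_i,S_j)-f(j-i)\big|\overset{p}{\to}0.
\end{equation}
\end{theorem}

\begin{theorem}[Regularly varying rates]\label{thm:rv}
Let $f$ be regularly varying of index $\alpha<1$. A simple random walk on an infinite finitely generated elementary amenable group with $|S_n|/f(n)\overset{p}{\to}1$ exists if and only if $f(n)/\sqrt n\to\infty$. For any such walk, $(\sZ_n,\rho/f(n))$ converges to $\W_\alpha$ in probability.
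\end{theorem}

Thus $f(n)=n^\alpha$ gives $\W_\alpha$ for $1/2<\alpha<1$, and $f(n)=\sqrt n\log\log n$ gives the Wiener spiral. Unlike \cite{BZ}, Theorem~\ref{thm:main} does not cover diffusive or nearly linear rates. We make no claim about almost sure convergence. We also leave open whether $|S_n|/\sqrt n$ can tend to a positive constant on a group that is not elementary amenable.

We use diagonal products of lamplighter groups whose generators act at distant positions. This device and the parity condition imposed on the lamps come from Brieussel \cite{Br} and Brieussel and Zheng \cite{BZ}. Our count of modified coordinates is a form of the inverted orbit method \cite{BE,AV}. Products whose factors dominate at different scales appear, for example, in \cite{EO}.

The additional idea is to use the largest of many lamps. Each lamp acts on a discrete torus of growing dimension, equipped with an $\ell_1$-sum of $\ell_\infty$-metrics. The largest displacement available to a lamp is a deterministic function of the number of tours made by the lamplighter, and this function can be prescribed. There are so many conditionally independent lamps that most short arcs contain an almost extremal one. The extremal lamps determine the word length.

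Section~\ref{sec:finite} describes the lamps. Section~\ref{sec:group} assembles the group and estimates its word metric. The limit theorems are proved in Section~\ref{sec:conv}.

\section{Finite groups with a prescribed profile}\label{sec:finite}

Fix $f$ and $\delta$ as in Theorem~\ref{thm:main}, and an even integer $J$ with
\begin{equation}\label{eq:J}
\delta(J/2-1)\ge8.
\end{equation}
The construction depends on a large integer $R$. The symbols $o(1)$ and $\sim$ refer to $R\to\infty$, uniformly in the remaining parameters of the construction. The positive constants $C,c$ depend only on $f$, $\delta$ and $J$.

A finite group with a list of $r$ generating involutions, called \emph{letters}, is \emph{graded} if some homomorphism to $(\Z/2)^r$ maps the letters to a basis. The elements of its kernel are called \emph{even}. A word represents an even element exactly when it contains each letter an even number of times. If $h_1,\ldots,h_r$ are involutions of a finite set, pair $h_i$ with the $i$-th basis vector of $(\Z/2)^r$. These pairs generate a graded group acting on the same set, which we call the graded group generated by $h_1,\ldots,h_r$.

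Let a group $B$ act transitively on a finite set $V$ with a base point. The wreath product $B'\wr_VB=(B')^V\rtimes B$ consists of pairs $(\phi,\gamma)$. Its letters are those of $B$ and those of the copy of $B'$ at the base point. It is graded if $B$ and $B'$ are. If $B'$ acts on $Y$, then the wreath product acts on $Y\times V$ by $(\phi,\gamma)(y,v)=(\phi(\gamma v)y,\gamma v)$.

We define three graded groups $Q$, $K$ and $H$.

\paragraph{The group $Q$.}
Put $N=\lfloor(\log R)^{1/3}\rfloor$ and $m=4^N$. Let $\Omega\subset(\Z/2m)^N$ be the subgroup of vectors whose coordinates all have the same parity. For large $R$ we have $|\Omega|=2m^N\le R$. Define $\|y\|_\infty\le m$ using representatives in $(-m,m]$. Given their parity, the coordinates of a uniform vector in $\Omega$ are independent, so
\begin{equation}\label{eq:mean}
\frac1{|\Omega|}\sum_{y\in\Omega}\|y\|_\infty\sim m.
\end{equation}
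Let $L$ be the graded group generated by four automorphisms of $\Omega$: the map $a\colon y\mapsto-y$, the sign change of the first coordinate, and the permutations $i\mapsto-i$ and $i\mapsto1-i$ of the coordinates, indexed by $\Z/N$. Then $L$ realises all sign changes, and $|L|\le32N2^N$.

Set $Q=\Omega\rtimes L$. Its fifth letter is $b=(\one,a)$, where $\one=(1,\ldots,1)$; it acts by $y\mapsto\one-y$. The element $ab$ is the translation by $-\one$. Its conjugates are the translations by sign vectors, which generate $\Omega$. The parity of a vector and the grading of $L$ make $Q$ graded.

\paragraph{The group $K$.}
For an integer $d\ge1$, let $\Gamma$ be the product of three dihedral groups of order $4d$. With the six standard reflections it is graded, and its Cayley graph is the torus $(\Z/4d)^3$. Put
\[
K=Q\wr_\Gamma\Gamma,\qquad D=m|\Gamma|=m(4d)^3.
\]
For $g\in K$, let $\lambda(g)$ be the least number of factors in a product equal to $g$ in which every factor is a letter or $ab$.

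\paragraph{The group $H$.}
Take integers $p_u\in[R^J,R^{J+1}]$ for $1\le u\le R^2$, and put
\[
V=\{(u,z):1\le u\le R^2,\ z\in\Z/p_u\},\qquad\Psi(j)=\sum_{u=1}^{R^2}\min(j,p_u).
\]
The points with a given $u$ form a \emph{wheel} with \emph{root} $(u,0)$. The base point is $(1,0)$. Let $F$ be the graded group generated by four involutions of $V$. Two of them move only the roots, and permute them as $(1\,2)(3\,4)\cdots$ and $(2\,3)(4\,5)\cdots$. The other two are
\[
\sigma(u,z)=(u,-z),\qquad\tau(u,z)=(u,1-z).
\]
Thus $\tau\sigma$ turns every wheel by one step. Put $H=K\wr_VF$. This group has 15 letters. The 13 letters other than $\sigma,\tau$ are the \emph{root letters}. They generate a subgroup $A$, which commutes with $\sigma$.

The group $H$ acts on $\Omega\times\Gamma\times V$, and hence on \emph{configurations} $\xi\colon\Gamma\times V\to\Omega$ through their graphs. Set
\[
\|\xi\|_v=\sum_{\gamma\in\Gamma}\|\xi(\gamma,v)\|_\infty\le D,\qquad\|\xi\|=\sum_{v\in V}\|\xi\|_v,\qquad\|h\|=\|h\cdot0\|,
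\]
where $0$ is the zero configuration. The letter $b$ changes $\|\xi\|$ by at most one, and all other letters preserve it. Elements of $A$ change a configuration only over the roots.

\begin{lemma}\label{lem:size}
\begin{itemize}
\item[(i)] $\max_{g\in K}\lambda(g)\le(1+o(1))D$.
\item[(ii)] If $(\phi,\gamma)\in H$ is a product of $\nu$ letters, then $\sum_v\lambda(\phi(v))\le\nu$.
\item[(iii)] If $(\phi,\gamma)\in H$ is represented by a word containing $\tau$ fewer than $j$ times, where $j$ is an integer, then $\phi(v)\ne1$ for at most $\Psi(j)$ points $v$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $y\in\Omega$ and $r=\|y\|_\infty$. Write $y$ as a sum of $r$ sign vectors, whose $i$-th coordinate is $+1$ in exactly the first $(r+y_i)/2$ terms. These vectors form at most $N+1$ constant runs. Each run is an $L$-conjugate of a nonnegative power of $ab$. So every element of $Q$ needs at most $m+(2N+3)|L|=(1+o(1))m$ factors. A path of length at most $3|\Gamma|$ visits all of $\Gamma$ and ends at any prescribed point, and (i) follows.

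(ii) Each letter of $K$ in the word contributes to exactly one value of $\phi$.

(iii) Build the word by multiplications on the left. In each wheel, count the points other than the root at which $\phi\ne1$. The letter $\tau$ raises this count by at most one, and the other letters preserve it. The final count is at most $\min(j,p_u)-1$, and the root adds at most one.
\end{proof}

Call a random element of $A$ \emph{well mixed} if it has the form $h_1^{\eta_1}\cdots h_r^{\eta_r}$ with the following properties. The $\eta_i$ are independent fair bits. The sequence $h_1,\ldots,h_r$ of root letters is deterministic, and it contains at least $R^6D$ disjoint blocks of 13 consecutive terms, each block listing all the root letters.

\begin{lemma}[Mixing at the roots]\label{lem:mix}
If $g$ is well mixed, then $\E\|g\xi\|_v\ge(1-o(1))D$ for every configuration $\xi$ and every root $v$.
\end{lemma}

\begin{proof}
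Consider the Schreier graph of the root letters on $Y=\Omega\times\Gamma\times\{\text{roots}\}$. It has at most $R^3D$ vertices. Each vertex is within distance $R^2$ of a vertex over the base point. Over the base point, the graph consists of $|\Omega|\le R$ three-dimensional tori whose origins span a connected subgraph. Effective resistances in $(\Z/4d)^3$ are bounded uniformly in $d$, see \cite[Chapter~10]{LPW}. Hence all effective resistances in $Y$ are at most $CR^2$.

A squared increment of a function is at most the effective resistance times the Dirichlet energy. Therefore every $\theta\in\ell_2(Y)$ with zero sum satisfies
\begin{equation}\label{eq:poincare}
\|\theta\|_2^2\le CR^5D\sum_h\|\theta-h\theta\|_2^2,
\end{equation}
where $h$ runs over the root letters.

The operator $P_h=(1+h)/2$ is an orthogonal projection. Let $h'_1,\ldots,h'_{13}$ list the root letters, and put $\theta_0=\theta$ and $\theta_i=P_{h'_i}\theta_{i-1}$. Since $h'_i\theta_i=\theta_i$,
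\[
\|\theta-h'_i\theta\|_2^2\le4\|\theta-\theta_i\|_2^2\le52\sum_{j=1}^{13}\|\theta_j-\theta_{j-1}\|_2^2=52\big(\|\theta\|_2^2-\|\theta_{13}\|_2^2\big).
\]
By \eqref{eq:poincare}, each block multiplies the squared norm by at most $1-c/(R^5D)$. As $\E[g\theta]=P_{h_1}\cdots P_{h_r}\theta$, we obtain $\|\E[g\theta]\|_2^2\le e^{-cR}\|\theta\|_2^2$.

Apply this to the indicator of the graph of $\xi$ on $Y$, minus $1/|\Omega|$. Its squared norm is at most $R^2|\Gamma|$. By the Cauchy--Schwarz inequality, for each root $v$,
\[
\sum_{\gamma\in\Gamma}\sum_{y\in\Omega}\Big|\P\{(g\xi)(\gamma,v)=y\}-\frac1{|\Omega|}\Big|\le R^{3/2}e^{-cR/2}|\Gamma|.
\]
The claim now follows from \eqref{eq:mean}.
\end{proof}

\begin{lemma}[Filling the wheels]\label{lem:wheel}
Let $j\ge R$ and
\[
h=g_0(\tau\sigma g_1)(\tau\sigma g_2)\cdots(\tau\sigma g_j)h',
\]
where $g_0\in\langle A,\sigma\rangle$, the random elements $g_1,\ldots,g_j,h'$ of $H$ are independent, and $g_1,\ldots,g_j$ are well mixed. Then $\|h\|\ge(1-o(1))D\Psi(j)$ with probability at least $1/2$.
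\end{lemma}

\begin{proof}
Put $\xi_j=g_jh'\cdot0$ and $\xi_i=g_i\tau\sigma\xi_{i+1}$ for $1\le i<j$. Since $g_i$ acts only over the roots,
\[
\|\xi_1\|_{(u,z)}=\|\xi_{z+1}\|_{(u,0)},\qquad0\le z<\min(j,p_u).
\]
These $\Psi(j)$ numbers are at most $D$. By Lemma~\ref{lem:mix}, each has mean $(1-o(1))D$. Markov's inequality, applied to the sum of their differences from $D$, gives $\|\xi_1\|\ge(1-o(1))D\Psi(j)$ with probability at least $1/2$. Finally, $\|h\|\ge\|\xi_1\|-R^2D$ and $\Psi(j)\ge R^3$.
\end{proof}

\begin{lemma}[Choice of the wheels]\label{lem:profile}
For every $T>0$, the integers $p_u$ can be chosen so that
\[
\Psi(j)\le R^{J+2}\,\frac{f(jT/R^J)}{f(T)}\qquad\text{for all integers }j\ge1,
\]
and the ratio of the two sides is at least $1-1/R$ when $R^J\le j\le R^{J+1}$.
\end{lemma}

\begin{proof}
Write $\psi(j)=R^Jf(jT/R^J)/f(T)$. Put $\Delta_i=1$ for $1\le i\le R^J$, put $\Delta_i=\psi(i)-\psi(i-1)$ for $R^J<i\le R^{J+1}$, and put $\Delta_i=0$ for larger $i$. The function $\psi$ is concave and nondecreasing, with $\psi(0)=0$ and $\psi(R^J)=R^J$. Hence the $\Delta_i$ are nonincreasing, and $\sum_{i\le j}\Delta_i\le\psi(j)$, with equality for $R^J\le j\le R^{J+1}$.

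Take $p_u=\#\{i:R^2\Delta_i\ge u\}$. Then $\Psi(j)=\sum_{i\le j}\lfloor R^2\Delta_i\rfloor$. The total rounding error is at most $R^{J+1}$, while $R^2\psi(j)\ge R^{J+2}$ for $j\ge R^J$.
\end{proof}

\section{The group and its word metric}\label{sec:group}

Let $E=(\Z/2)^{16}$, and call its basis elements $e_i$ \emph{switches}. Let $\F=\langle\sh\rangle*E$ be its free product with an infinite cyclic group. We measure length in $\F$ using the generating set
\[
\Sigma_0=\{e\,\sh^{\pm1}e':e,e'\in E\}.
\]
A word in $\Sigma_0$ describes a nearest neighbour path of a \emph{cursor} on $\Z$, started at $0$, together with the switches pressed along the way. Its length is the number of steps of the cursor. Pressing $e_i$ at position $z$ corresponds to $e_i(z)=\sh^ze_i\sh^{-z}$. The natural homomorphism $\pi_0\colon\F\to E\wr\Z$ records the final position and the parity of the number of presses of each $e_i(z)$.

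Given $H$ and an integer $q\ge1$, put $\ell=R^7Dq$. Assign to each switch $e_i$ a letter $h_i$ and an offset $\omega_i$ as follows:
\[
\begin{array}{c|cccccc}
\omega_i&-q&0&q&2q,\ldots,12q&13q&\ell\\ \hline
h_i&a&b&a&\text{the other 11 root letters}&\sigma&\tau
\end{array}
\]
Define a homomorphism $\pi\colon\F\to H\wr(\Z/2\ell)$ by reducing the cursor modulo $2\ell$ and letting $e_i(z)$ multiply the lamp at $z-\omega_i$ by $h_i$ on the right. It is well defined because the offsets are distinct. Thus the lamp $x$ receives letters only when the cursor is at one of its \emph{sites} $x+\omega_i$. The sites other than $x+\ell$ are called \emph{near}. The letter $a$ is placed on both sides of $b$, so that $ab$ can be written in either direction of travel.

\begin{lemma}[Lower bound for the word length]\label{lem:lower}
Let $\pi(w)=(\Phi,z)$ and $M\ge1$. Suppose that $r$ of the $2\ell$ arcs of $q$ consecutive points of $\Z/2\ell$ contain a point $x$ with $\|\Phi(x)\|\ge M$. Then $|w|\ge(M-1)r$.
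\end{lemma}

\begin{proof}
Take a shortest word for $w$ and one of these arcs. The only site of $x$ in the arc is $x$ itself. So each stay of the cursor in the arc contributes $b$ or $1$ to $\Phi(x)$, and no $b$ is contributed at other times. There must be at least $M$ stays. The two boundary edges of the arc are therefore crossed at least $2(M-1)$ times in total. Each edge bounds two arcs, and summation over the arcs gives the result.
\end{proof}

For the upper bound we need words that have no effect at larger scales. Let $\sN$ be the normal subgroup of $\F$ generated by the commutators $[e_i(z),e_j(z')]$ for which either $|z-z'|\le2Rq$, or $|z-z'|\le4\ell$ and $h_i=\tau$. Partition $\{0,\ldots,2\ell-1\}$ into intervals $I$ of $Rq$ points. For $h=(\phi,\gamma)\in H$, let $\lambda_1(h)\ge\cdots\ge\lambda_{|V|}(h)$ be the numbers $\lambda(\phi(v))$ in decreasing order.

\begin{lemma}[Upper bound for the word length]\label{lem:upper}
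If $g\colon\Z/2\ell\to H$ takes even values, then $(g,0)=\pi(w)$ for some $w\in\sN$ with
\[
|w|\le(R+14)q\sum_I\sum_{r=1}^{|V|}\max_{x\in I}\lambda_r(g(x))+C_R\,\ell.
\]
Here $C_R\ge1$ depends only on $R$ and $J$.
\end{lemma}

\begin{proof}
The value of $C_R$ may grow during the proof. Let $|g|_*$ be the least length of an element $w\in\sN$ with $\pi(w)=(g,0)$. This quantity is subadditive under pointwise multiplication.

One round trip through $[-q,3\ell]$ can append an arbitrary letter to every lamp. Since $\sN$ is normal, it follows that
\begin{equation}\label{eq:conj}
|\tilde gg\tilde g^{-1}|_*\le|g|_*+C_R\ell
\end{equation}
whenever the number of letters in each $\tilde g(x)$ is bounded in terms of $R$ and $J$.

\emph{Step 1.} Suppose that each $g(x)$ is even and is a product of $\mu_x$ factors, each equal to $ab$ or to a letter other than $\tau$. We claim that
\begin{equation}\label{eq:pass}
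|g|_*\le(R+14)q\sum_I\max_{x\in I}\mu_x+C\ell.
\end{equation}
Treat the intervals $I$ in turn. Move the cursor back and forth across $I+[-q,13q]$. During the $r$-th pass, append the $r$-th factor of $g(x)$ to each lamp $x\in I$, pressing $e_i$ at the integer $x+\omega_i$. For the factor $ab$, use the site of $a$ that is met before $x$.

Since $g(x)$ is even, each $e_i(x+\omega_i)$ is pressed an even number of times, except that the two switches carrying $a$ may both be pressed an odd number of times. In that case press both in one more pass, which appends $a^2=1$. All presses made for $I$ lie within distance $2Rq$ of one another, so their product belongs to $\sN$. The extra passes, the moves between intervals and the final return to $0$ cost at most $C\ell$. This proves \eqref{eq:pass}.

\emph{Step 2.} Suppose that each $g(x)$ is even and is a product of at most $C_R$ letters. We claim that $|g|_*\le C_R\ell$.

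First let $g$ equal a commutator $[h_i,h_j]$ on a set $X$ of lamps and $1$ elsewhere. If neither letter is $\tau$, then \eqref{eq:pass} gives $|g|_*\le C\ell$. Otherwise take the commutator of $\prod_{x\in X}e_i(x+\omega_i)$ and $\prod_{x\in X}e_j(x+\omega_j)$, with both products in increasing order of $x$. It lies in $\sN$, has length at most $C\ell$, and is mapped to $(g,0)$.

Sorting the letters of an even word of bounded length expresses it as a bounded product of conjugates of such commutators, with conjugators of bounded length. Group the lamps according to their words, of which there are at most $C_R$, and apply \eqref{eq:conj}. This proves the claim.

\emph{Step 3.} Consider a general $g$, and write $g(x)=(\phi_x,\gamma_x)$. Let $K_0$ be the even subgroup of $K$. Since $|V|\le R^{J+3}$, the quotient $H/K_0^V$ has order at most $C_R$. Hence $g(x)=g'(x)g''(x)$, where $g'(x)\in K_0^V$ and $g''(x)$ is a product of at most $C_R$ letters. The element $g''(x)$ is even, so Step 2 applies to $g''$. By Lemma~\ref{lem:size}(ii), the coordinate of $g'(x)$ at $v$ has $\lambda$-value at most $\lambda(\phi_x(v))+C_R$.

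For each $x$, list $V$ as $v_1(x),v_2(x),\ldots$ in decreasing order of $\lambda(\phi_x(v))$. Write $g'=\prod_rg'_r$, where $g'_r(x)$ retains only the coordinate $v_r(x)$. Conjugation by an element of $F$ moves this coordinate to the base point, and $|F|\le C_R$. By \eqref{eq:conj} and \eqref{eq:pass},
\[
|g'_r|_*\le(R+14)q\sum_I\max_{x\in I}\lambda_r(g(x))+C_R\ell.
\]
Summing over $r$ completes the proof.
\end{proof}

\paragraph{Choice of the parameters.}
From now on $C_R$ is the constant in Lemma~\ref{lem:upper}. Given $R$ and a time $T$, choose the wheels by Lemma~\ref{lem:profile} and set
\[
\ell^*=\sqrt{\frac T{2R^J}},\qquad d=\bigg\lfloor\Big(\frac{f(T)}{128\,mR^{J+2}\ell^*}\Big)^{1/3}\bigg\rfloor,\qquad q=\Big\lfloor\frac{\ell^*}{R^7D}\Big\rfloor.
\]
Both $f(T)/\sqrt T$ and $T/f(T)$ tend to infinity. Hence there is $T^*(R)$ such that, for all $T\ge T^*(R)$,
\begin{equation}\label{eq:large}
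d\ge R,\qquad D\ge R^JC_R,\qquad q\ge\exp(R^{J+2}).
\end{equation}
For such $T$ the rounding errors are negligible, and
\begin{equation}\label{eq:scales}
2\ell^2R^J\sim T,\qquad2\ell DR^{J+2}\sim f(T),\qquad q\sim\frac T{R^5f(T)}.
\end{equation}
Since $f$ is nondecreasing and $f(x)/x$ is nonincreasing, Lemma~\ref{lem:profile} gives, for integers $j\ge1$,
\begin{equation}\label{eq:profile}
2\ell D\Psi(j)\le(1+o(1))f(2\ell^2j),\qquad\text{with }\sim\text{ if }R^J\le j\le R^{J+1}.
\end{equation}

Choose $R_1$ large, and then $T_1\ge T^*(R_1)$ so large that \eqref{eq:index} holds for $x\ge T_1$. Put $T_{k+1}=R_kT_k$. Let $R_{k+1}=R_k+1$ if $T_{k+1}\ge T^*(R_k+1)$, and let $R_{k+1}=R_k$ otherwise. Then $R_k\to\infty$ and $T_k\ge T^*(R_k)$. The objects built from $(R_k,T_k)$ form \emph{level} $k$ and carry the index $k$. Level $0$ refers to $\pi_0$.

By \eqref{eq:index} and \eqref{eq:scales},
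\begin{equation}\label{eq:ratios}
q_{k+1}/q_k\ge(1-o(1))R_k^\delta,\qquad\ell_{k+1}/\ell_k\sim R_k^{1/2}.
\end{equation}
For $R_1$ large, the sequence $q_k$ is therefore increasing, and $q_{k'}>2R_kq_k$ and $\ell_{k'}>8\ell_k$ whenever $k'\ge k+J$. At level $k'$, distinct offsets are at cyclic distance at least $q_{k'}$, and the offset of $\tau$ is at distance at least $\ell_{k'}/2$ from the others. Presses of the same switch commute, and so do presses acting on different lamps. Consequently
\begin{equation}\label{eq:invisible}
\sN_k\subset\ker\pi_0\cap\ker\pi_{k'}\qquad\text{for all }k'\ge k+J.
\end{equation}

\paragraph{The group $G$.}
For $\iota=1,\ldots,J$, put
\[
G_\iota=\F\Big/\Big(\ker\pi_0\cap\bigcap_{k\ge1,\ k\equiv\iota\ (\mathrm{mod}\ J)}\ker\pi_k\Big).
\]
The set $\Sigma_0$ embeds in each $G_\iota$, because $\pi_0$ is injective on it. Let $G$ be the subgroup of $G_1\times\cdots\times G_J$ generated by $\Sigma=\Sigma_0\times\cdots\times\Sigma_0$. The components $S_n^{(\iota)}$ of the simple random walk on $G$ are simple random walks on the groups $G_\iota$.

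The length of a word has the parity of its final cursor position. For an element of $G$, this parity is the same in all components. Padding shorter words with $\sh\sh^{-1}$ therefore gives
\begin{equation}\label{eq:max}
|(g_1,\ldots,g_J)|=\max_\iota|g_\iota|.
\end{equation}

Any finitely many involutions $e_i(z)$ commute at level $0$ and at all but finitely many other levels, and those other levels are finite groups. So they generate a finite subgroup of $G_\iota$. Thus $G_\iota$ has a locally finite normal subgroup with quotient $\Z$, and $G$ is elementary amenable.

\section{Convergence of the word metric of random walks}\label{sec:conv}

We first prove the law of large numbers at a single time and then make it uniform. An event is said to hold \emph{with high probability} if its probability tends to one as $n\to\infty$.

Let $k_0$ be determined by $T_{k_0}\le n<T_{k_0+1}$. For a fixed $\iota$, let $w_n\in\F$ be the random word that defines $S_n^{(\iota)}$. Its cursor is a simple random walk on $\Z$. Given the cursor path, each switch is pressed at each of the times $0,\ldots,n$ independently with probability $1/2$. At any given level, a press affects only one lamp. Hence the lamps of that level are conditionally independent given the cursor path.

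We use the standard facts that the cursor, started at $0$, hits $\{-r,r'\}$ after a time with mean $rr'$ and variance $O((r+r')^4)$.

\begin{theorem}[Lower bound for the displacement]\label{thm:low}
For every $\eps>0$, $|S_n|\ge(1-4\eps)f(n)$ with high probability.
\end{theorem}

\begin{proof}
Assume that $\eps<1/4$, and take $\iota\equiv k_0\pmod J$. All parameters in this proof belong to level $k_0$. Let $\Phi$ be the lamp configuration of $\pi_{k_0}(w_n)$, and put $\kappa=n/(2\ell^2)$. By \eqref{eq:scales}, $\kappa$ is asymptotic to an integer in $[R^J,R^{J+1}]$. Since $\Psi$ is concave and nondecreasing, \eqref{eq:profile} yields
\begin{equation}\label{eq:enough}
2\ell D\Psi(j)\ge(1-\eps-o(1))f(n)\qquad\text{for }j\ge(1-\eps)\kappa.
\end{equation}

Fix a lamp $x$, and view the cursor modulo $2\ell$. Starting from its first visit to $x+\ell$, divide time into \emph{rounds}. A round ends, and the next one begins, at the first return to $x+\ell$ after a visit to a near site of $x$. The rounds are independent and identically distributed. Their duration has mean $(2+o(1))\ell^2$ and variance $O(\ell^4)$. The time before the first round has mean at most $\ell^2$.

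Observe the cursor at its successive distinct positions in $x+q\Z$. This gives a simple random walk on a cycle of length $2\Lambda$, where $\Lambda=R^7D$. A \emph{sweep} is a sequence of its steps $x\to x+q\to\cdots\to x+13q$. From any near site, the next 26 steps contain a sweep with probability at least $2^{-26}$. After these steps, the chance of reaching $x+\ell$ before a near site is at most $C/\Lambda$, by gambler's ruin. Hence, from any near site, the round ends before the next sweep with probability at most $C/\Lambda$. Call a round \emph{long} if it contains at least $R^6D$ sweeps. A round is then long with probability at least $1-C/R$.

Call $x$ \emph{good} if at most $2\kappa$ rounds are completed by time $n$ and at least $(1-\eps)\kappa$ of them are long. This depends only on the cursor path. By the inequalities of Chebyshev and Markov, $x$ is good with high probability, uniformly in $x$.

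Condition on a cursor path for which $x$ is good. Since $\sigma$ commutes with $A$, each completed round contributes to $\Phi(x)$ a factor $\tau^\eta\sigma^{\eta'}g$ with $g\in A$. Consider the event that $\eta=\eta'=1$ in every long completed round and $\eta=\eta'=0$ in every other completed round. It has probability at least $4^{-2\kappa}$, and it involves only presses of $\sigma$ and $\tau$. Conditionally on this event, $\Phi(x)$ has the form required in Lemma~\ref{lem:wheel}, with $j\ge(1-\eps)\kappa$. Indeed, a round that is not long is absorbed into the preceding $g_i$, and the unfinished round gives $h'$. Once repeated visits to the same site are merged, every sweep supplies a block of all 13 root letters.

Put $M=(1-2\eps)f(n)/(2\ell)$. By \eqref{eq:enough} and Lemma~\ref{lem:wheel}, given the cursor path, every good $x$ satisfies $\|\Phi(x)\|\ge M$ with probability at least $4^{-2\kappa}/2$. By conditional independence, a given arc of $q$ points contains no such lamp with probability at most
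\[
2\max_x\P\{x\text{ is not good}\}+\big(1-4^{-2\kappa}/2\big)^{q/2}.
\]
This tends to zero by \eqref{eq:large}. So, with high probability, at least $(1-\eps)2\ell$ arcs contain such a lamp. Lemma~\ref{lem:lower} applies to every element of $\F$ representing $S_n^{(\iota)}$, and gives $|S_n|\ge(M-1)(1-\eps)2\ell$. Since $M\to\infty$, the theorem follows.
\end{proof}

\begin{theorem}[Upper bound for the displacement]\label{thm:up}
For every $\eps>0$, $|S_n|\le(1+2\eps)f(n)$ with high probability.
\end{theorem}

\begin{proof}
By \eqref{eq:max} it suffices to treat one component $\iota$. Choose $k\equiv\iota\pmod J$ with $|k-k_0|\le J/2$, and put $k'=k+J$. Parameters without an index belong to level $k$. Note that $R_i\sim R$ for $|i-k|\le J$. Since $T_k\le CR^{J/2}n$, relations \eqref{eq:scales} and \eqref{eq:large} give, for large $n$,
\begin{equation}\label{eq:ellsmall}
\ell\le f(n)/D\le R^{-J}f(n)/C_R.
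\end{equation}
We reproduce $w_n$ first at the levels above $k$, then at level $k$, and finally at the levels below $k$.

\emph{The levels above $k$.} Put $p=\lfloor q_{k'}/3\rfloor$. Cut $w_n$ each time the cursor reaches distance $p$ from the previous cutting point. Within one piece, all presses commute at level $0$ and at all levels from $k'$ onwards. At these levels, the piece can therefore be replaced by a word of length at most $5p$. This word visits the interval of radius $p$, makes each press with the correct parity, and stops at the correct point. Let $W$ be the product of the replacement words.

By Kolmogorov's inequality, the time between two cuts exceeds $p^2/2$ with probability at least $1/2$. So the expected number of pieces is at most $C(1+n/p^2)$, and
\[
\E|W|\le C(n/q_{k'}+q_{k'}).
\]
We have $T_{k'}\ge cR^{J/2-1}n$. By \eqref{eq:scales}, \eqref{eq:index} and \eqref{eq:J},
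\[
\frac n{q_{k'}}\le CR^5\,\frac{nf(T_{k'})}{T_{k'}}\le CR^5\Big(\frac n{T_{k'}}\Big)^\delta f(n)\le CR^{-3}f(n).
\]
Also $q_{k'}\le\ell_{k'}\le CR^{J/2}\ell\le CR^{-3}f(n)$, by \eqref{eq:ratios} and \eqref{eq:ellsmall}. Hence
\begin{equation}\label{eq:W}
R^2|W|/f(n)\overset{p}{\to}0.
\end{equation}

\emph{Level $k$.} Let $\Phi$ and $\Phi_W$ be the lamp configurations of $\pi_k(w_n)$ and $\pi_k(W)$. The element $w_nW^{-1}$ is trivial at level $0$ and at all levels from $k'$ onwards. Its image at level $k$ is $(g,0)$ with $g=\Phi\Phi_W^{-1}$. Triviality at level $0$ implies that all values of $g$ are even.

Put $\kappa=n/(2\ell^2)$, so that $\kappa\ge cR^{J/2}$, and put $j=\lfloor(1+\eps)\kappa\rfloor$. We claim that, with high probability, every $\Phi(x)$ is represented by a word with fewer than $j$ letters $\tau$.

To see this, fix a small $\eta>0$. There is a family of $O(1/\eta)$ arcs $B$ of length at most $\eta\ell$ such that, for every $x$, some $B$ contains all near sites of $x$. The site $x+\ell$ then lies in $B+\ell$. After adjacent letters $\tau$ are cancelled, any two remaining ones are separated by a passage from $B+\ell$ to $B$ and a passage back. Each passage lasts at least as long as the cursor needs to move by $\lfloor(1-\eta)\ell\rfloor$. By the strong Markov property and Chebyshev's inequality, there are at most $(1+\eta)(1-\eta)^{-2}n/\ell^2$ passages with high probability. A union bound over the arcs proves the claim if $\eta$ is small enough.

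Work on this event. Let $\nu_x$ be the least number of letters in a word for $\Phi_W(x)$. By Lemma~\ref{lem:size}(iii), $\Phi(x)$ has at most $\Psi(j)$ nontrivial coordinates. By Lemma~\ref{lem:size}(ii), the $\lambda$-values of the remaining coordinates of $g(x)$ sum to at most $\nu_x$. Hence
\[
\lambda_r(g(x))\le\frac{\nu_x}{r-\Psi(j)}\qquad\text{for }r>\Psi(j).
\]
Together with Lemma~\ref{lem:size}(i), this gives
\begin{equation}\label{eq:sorted}
\sum_r\max_{x\in I}\lambda_r(g(x))\le(1+o(1))D\Psi(j)+(1+\log|V|)\max_{x\in I}\nu_x.
\end{equation}

The cursor of $W$ moves from one site of $x$ to a different one at least $\nu_x-1$ times. For $x\in I$, the first $q$ steps of such a move start in the set $\bigcup_i(I+\omega_i+[-q,q])\subset\Z/2\ell$. Each point belongs to at most 48 of these sets as $I$ varies. Therefore
\[
\sum_I\max_{x\in I}\nu_x\le\frac{2\ell}{Rq}+\frac{48|W|}q.
\]
Insert this and \eqref{eq:sorted} into Lemma~\ref{lem:upper}, and use $|V|\le R^{J+3}$. We obtain $w^{(k)}\in\sN_k$ with $\pi_k(w^{(k)})=(g,0)$ and
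\[
|w^{(k)}|\le(1+o(1))\,2\ell D\Psi(j)+R^2(\ell+|W|)+C_R\ell.
\]
By \eqref{eq:profile}, the first term is at most $(1+\eps+o(1))f(n)$. By \eqref{eq:ellsmall} and \eqref{eq:W}, the other terms are $o(f(n))$ in probability.

\emph{The levels below $k$.} By \eqref{eq:invisible}, the element $w_nW^{-1}(w^{(k)})^{-1}$ is trivial at the levels $0,k,k+J,k+2J,\ldots$. Correct it in the same way at the levels $i=k-J,k-2J,\ldots$, in this order, using elements $w^{(i)}\in\sN_i$. Each correction preserves triviality at level $0$ and at the levels already treated, so Lemma~\ref{lem:upper} applies every time. Since $|V_i|=\Psi_i(R_i^{J+1})$, Lemma~\ref{lem:size}(i), \eqref{eq:large} and \eqref{eq:profile} give
\[
|w^{(i)}|\le C\ell_iD_i|V_i|\le Cf(T_{i+1}).
\]
By \eqref{eq:index}, these bounds grow geometrically in $i$. Their sum is at most $Cf(T_{k-J+1})$, which is $o(f(n))$ because $T_{k-J+1}\le CR^{1-J/2}n$.

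The product $\cdots w^{(k-2J)}w^{(k-J)}w^{(k)}W$ represents $S_n^{(\iota)}$ in $G_\iota$. With high probability its length is at most $(1+2\eps)f(n)$.
\end{proof}

The passage from one time to all pairs of times uses a grid argument, as in \cite{KM,Jin}. It is valid on every group. Write $S_n^*=\max_{i\le n}|S_i|$. The strong Markov property gives, for all $r>0$ and all integers $j\ge1$,
\begin{equation}\label{eq:tail}
\P\{S_n^*>j(r+1)\}\le\P\{S_n^*>r\}^j.
\end{equation}

\begin{theorem}[Uniform convergence of the word metric]\label{thm:uniform}
Let $f\ge0$ be concave with $f(0)=0$, and suppose that the first inequality in \eqref{eq:index} holds. If a simple random walk on a finitely generated group satisfies $|S_n|/f(n)\overset{p}{\to}1$, then this convergence also holds in $L^1$, and \eqref{eq:unif} holds.
\end{theorem}

\begin{proof}
Stopping the walk when its distance from the identity first exceeds $4f(n)$ gives
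\[
\P\{S_n^*>4f(n)\}\,\min_{i\le n}\P\{|S_i|\le2f(n)\}\le\P\{|S_n|>2f(n)\}.
\]
The minimum tends to one because $f$ is nondecreasing and unbounded. Hence $S_n^*\le4f(n)$ with high probability. By \eqref{eq:tail}, the variables $|S_n|/f(n)$ are uniformly integrable, which gives convergence in $L^1$.

Fix an integer $r$, and consider the times $t_i=\lfloor in/r\rfloor$, $0\le i\le r$. By stationarity of the increments, all the differences $\rho(S_{t_i},S_{t_j})-f(|t_j-t_i|)$ are $o(f(n))$ in probability. With high probability, every point of the path is within distance $4f(\lceil n/r\rceil)\le Cr^{-\delta}f(n)$ of the position at the preceding grid time. Since $f$ is subadditive, moving $i$ and $j$ to the preceding grid times changes $f(j-i)$ by at most $Cr^{-\delta}f(n)$ as well. Let $n\to\infty$ and then $r\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the group $G$ of Section~\ref{sec:group}. Theorems~\ref{thm:low} and~\ref{thm:up} give $|S_n|/f(n)\overset{p}{\to}1$, and Theorem~\ref{thm:uniform} gives the remaining assertions.
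\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rv}]
Suppose that $f(n)/\sqrt n\to\infty$, so that $1/2\le\alpha<1$. By the smooth variation theorem \cite[Theorem~1.8.2]{BGT}, $f$ is asymptotic to a smooth function $f_1$ with
\[
xf_1'(x)/f_1(x)\to\alpha,\qquad x^2f_1''(x)/f_1(x)\to\alpha(\alpha-1).
\]
On a sufficiently long initial interval, replace $f_1$ by the chord from the origin. The resulting function satisfies the assumptions of Theorem~\ref{thm:main}, so the required walk exists.

For any walk with $|S_n|/f(n)\overset{p}{\to}1$, Theorem~\ref{thm:uniform} applies to $f_1$. Moreover, $f_1(nt)/f_1(n)\to t^\alpha$ uniformly on $[0,1]$. Matching $t$ with $S_{\lfloor nt\rfloor}$, we obtain
\[
d_{GH}\big((\sZ_n,\rho/f(n)),\W_\alpha\big)\le\frac12\sup_{s,t\in[0,1]}\Big|\frac{\rho(S_{\lfloor ns\rfloor},S_{\lfloor nt\rfloor})}{f(n)}-|t-s|^\alpha\Big|\overset{p}{\to}0.
\]

For necessity, recall that an infinite finitely generated elementary amenable group has a subgroup of finite index that maps onto $\Z$. This well-known fact follows by induction along the hierarchy of Chou \cite{Chou}. The group therefore has an infinite virtually abelian quotient.

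Apply the Gaussian lower bound of Hebisch and Saloff-Coste \cite[Theorem~5.1]{HSC} to the image of the two-step walk, on the subgroup that it generates. If the growth degree is $r$, each point $x$ of that subgroup with $|x|\le c_1n$ has probability at least $c_1n^{-r/2}\exp(-c_2|x|^2/n)$ after $n$ double steps, for some $c_1,c_2>0$. Summation over an annulus gives $\liminf_n\P\{|S_n|\ge M\sqrt n\}>0$ for every $M$. If $|S_n|/f(n)\overset{p}{\to}1$, it follows that $f(n)\ge M\sqrt n/2$ for all large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
Theorem~\ref{thm:rv} realises $\W_\alpha$ for $1/2\le\alpha<1$. On the free group of rank two, $|S_n|/n\to1/2$, so Theorem~\ref{thm:uniform} realises $\W_1$. Thus (ii) implies (i).

Assume (i). Then $\diam\sZ_n/a_n\overset{p}{\to}1$, and $a_n\to\infty$ because the group is infinite. By \eqref{eq:tail}, the ratios $\diam\sZ_n/a_n$ are uniformly integrable, so we may take $a_n=\E\diam\sZ_n$. This sequence is nondecreasing and subadditive. Moreover, $\liminf a_n/\sqrt n>0$. For amenable groups this follows from the diffusive lower bound for $\E|S_n|$ in \cite[Theorem~1.1]{LP}, and on nonamenable groups the speed is linear.

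Fix $\beta\in(0,1/2)$. Since $a_n/n^\beta\to\infty$, there are infinitely many $n$ such that $a_i/a_n\le(i/n)^\beta$ for all $i\le n$. By subadditivity and the Arzel\`a--Ascoli theorem, along a subsequence of these $n$,
\[
a_{\lfloor nt\rfloor}/a_n\to\varphi(t)\qquad\text{uniformly on }[0,1].
\]
The function $\varphi$ is continuous, nondecreasing and subadditive, with $\varphi(1)=1$ and $\varphi(t)\le t^\beta$. Subadditivity also gives $\varphi>0$ on $(0,1]$.

Put $\rho_n(s,t)=\rho(S_{\lfloor ns\rfloor},S_{\lfloor nt\rfloor})/a_n$. We identify points at distance zero, and write $c\M$ for $\M$ with its metric multiplied by $c$. By stationarity of the increments, $([s,t],\rho_n)$ converges in probability to $\varphi(t-s)\M$ along our subsequence. By a diagonal argument, choose one trajectory for each $n$ so that this convergence holds for all rational $s<t$.

Since $\varphi(0+)=0$, the resulting deterministic functions $\rho_n$ are asymptotically equicontinuous. A further subsequence converges uniformly to a continuous pseudometric $\rho_\infty$. By continuity,
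\begin{equation}\label{eq:similar}
([s,t],\rho_\infty)\text{ is isometric to }\varphi(t-s)\M\qquad\text{for all }0\le s<t\le1.
\end{equation}

Let $u>0$ be such that $\varphi(u')<\varphi(u)$ for all $u'<u$. By \eqref{eq:similar}, the diameter $\varphi(u)$ of $[s,s+u]$ is attained only at its endpoints. Hence $\rho_\infty(s,s+u)=\varphi(u)$, and $\M$ has exactly one pair of points at distance one.

Suppose that $\varphi(u'')=\varphi(u)$ for some $u''>u$. Then all pairs $\{s,s+u\}$ with $0\le s\le u''-u$ attain the diameter of $[0,u'']$. The connected space $([0,u''-u],\rho_\infty)$ thus has at most two points, and so it is a single point. This contradicts $\varphi(u''-u)>0$. Therefore $\varphi$ is strictly increasing, and
\[
\rho_\infty(s,t)=\varphi(|t-s|)\qquad\text{for all }s,t\in[0,1].
\]

By \eqref{eq:similar}, for each $u\in(0,1]$ there is a bijection $\chi\colon[0,1]\to[0,u]$ with
\[
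\varphi(|\chi(t)-\chi(s)|)=\varphi(u)\varphi(|t-s|).
\]
It is continuous, hence monotone. It maps intervals of equal length to intervals of equal length, hence it is affine. So $\varphi(ut)=\varphi(u)\varphi(t)$, which forces $\varphi(t)=t^\alpha$ with $\beta\le\alpha\le1$. Thus $\M$ is isometric to $\W_\alpha$. Finally, $1/\alpha$ is the Hausdorff dimension of $\M$, so $\alpha$ does not depend on $\beta$. Letting $\beta\uparrow1/2$ gives $\alpha\ge1/2$.
\end{proof}

\end{document}
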